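# A Short Proof of Global and Superlinear Convergence of the Li–Fukushima DFP Method for Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Fukushima showed that a Gauss-Newton based DFP method with a derivative-free line search converges globally and superlinearly for symmetric nonlinear equations. We give a short, self-contained proof of their theorem. The Jacobian is assumed to be symmetric, bounded, uniformly nonsingular and Lipschitz continuous on a convex set containing a level set of the residual norm. The mapping is also assumed to have a Lipschitz continuous inverse on that level set. The original proof uses this last property as well, and an example shows that it cannot be dropped. In our proof, one matrix identity shows that the search direction is asymptotically the Newton direction. One Taylor expansion then shows that the unit steplength is eventually accepted, which gives global and superlinear convergence together.

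**Key words:** Symmetric equations, DFP method, derivative-free line search, global convergence, superlinear convergence.

**AMS Subject Classification:** 65H10, 90C53

## 1 Introduction

Let $F:R^n\to R^n$ be a continuously differentiable mapping with symmetric Jacobian $\nabla F$. We are concerned with the equation

$$F(x)=0. \tag{1.1}$$

The first order conditions of unconstrained and equality constrained optimization problems are of this type, and the Jacobian may well be indefinite.

The local superlinear convergence of DFP method has been understood since the work of Broyden, Dennis and Moré [1] and Dennis and Moré [3]. Its global behavior is more delicate. For uniformly convex minimization, Powell [10] proved convergence with exact line search, whereas the theorem of Byrd, Nocedal and Yuan [2] for Wolfe line search covers the whole convex Broyden class apart from DFP. Yuan [14] obtained convergence under extra conditions on the iterates, one of which is summability of the step norms. Recently, Liu, Wang, Wen, Yuan and Zhang [8] showed that DFP method with strong Wolfe steps can fail on a uniformly convex function with Hölder continuous Hessian.

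For equation (1.1), Li and Fukushima [6] introduced a line search that forces the step norms to be summable. They combined it with a DFP approximation of $\nabla F(x)^2$ and proved global and superlinear convergence [6, Theorems 4.1 and 4.2]. Their argument consists of ten lemmas and two theorems, and it calls on three further lemmas from [3]. Related results for other updates and line searches appear in [4, 7], but we know of no other proof of the theorem in [6].

The purpose of this paper is to prove that theorem from three short lemmas, without quoting any convergence result. The algorithm and the range of its parameters are unchanged. The hypotheses, collected in Assumption A below, are those used in [6]. They include a lower Lipschitz bound on $F$, which [6] presents as a consequence of the other hypotheses but which has to be assumed. The simplification has two sources.

First, [6] estimates the effect of the update and the effect of changing the weighted norm separately, and then needs two more lemmas to extract the Dennis–Moré condition from a quotient of matrix norms. We write both effects in one identity: the scaled error matrix is projected orthogonally, up to a summable relative perturbation. Pythagoras' theorem then gives the Dennis–Moré condition directly.

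Second, [6] proves global convergence by a case distinction and a subsequence argument, and afterwards carries out a separate local analysis. We show that backtracking eventually ceases *before* knowing that the limit solves (1.1). Both conclusions follow at once from this fact.

Several ingredients are not new. The summation in Lemma 3.1, the scaling by $\nabla F(x_k)$ and the device of examining a rejected steplength are all in [6]. The weighted Frobenius norm and the projection form of the DFP error go back to [1, 3]; see also [5] and [13, Theorem 4.1]. Rodomanov and Nesterov [12] likewise measure the error relative to the current Hessian. The last step of Lemma 4.1 is the deterministic case of the argument of Robbins and Siegmund [11].

Section 2 recalls the method. Section 3 states the assumptions and proves two preliminary lemmas. Section 4 contains the convergence proof. Section 5 concludes with an example showing that the lower Lipschitz bound cannot be omitted.

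## 2 The Line Search and the DFP Method

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. We abbreviate $F_k=F(x_k)$ and $P_k=\nabla F(x_k)$. The following is the method of [6].

**Algorithm 1**

**Step 0.** Fix $\rho\in(0,1)$, $\lambda_{-1}>0$, and $\sigma_1,\sigma_2>0$ with $\sigma_1+\sigma_2<1$. Fix numbers $\epsilon_k>0$ with $\sum_{k\ge0}\epsilon_k\le\epsilon<\infty$. Take any $x_0\in R^n$ and any symmetric positive definite $B_0$, and set $k:=0$.

**Step 1.** Find $p_k$ from

$$B_kp_k=-q_k,\qquad q_k=\frac{F(x_k+\lambda_{k-1}F_k)-F_k}{\lambda_{k-1}}. \tag{2.1}$$

**Step 2.** Take as $\lambda_k$ the first of the numbers $\lambda=1,\rho,\rho^2,\ldots$ for which

$$\|F(x_k+\lambda p_k)\|-\|F_k\|+\sigma_1\lambda\|F_k\|+\sigma_2\|F(x_k+\lambda p_k)-F_k\|\le\epsilon_k. \tag{2.2}$$

**Step 3.** Set $s_k=\lambda_kp_k$ and $x_{k+1}=x_k+s_k$.

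**Step 4.** Set $\delta_k=F_{k+1}-F_k$ and $y_k=F(x_k+\delta_k)-F_k$. If $y_k^Ts_k>0$, set

$$B_{k+1}=\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)B_k\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.3}$$

Otherwise keep $B_{k+1}=B_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

The left-hand side of (2.2) tends to zero with $\lambda$, so Step 2 terminates. The two terms of (2.3) are positive semidefinite and have no common nonzero null vector, so every $B_k$ is positive definite. Thus all steps can be carried out.

## 3 Assumptions and Preliminary Lemmas

**Assumption A.** (i) $F$ is continuously differentiable, and $D$ is a convex set containing

$$\Omega=\{x\mid \|F(x)\|\le\|F_0\|+\epsilon\}.$$

(ii) For some $M\ge m>0$ and all $x\in D$, the matrix $\nabla F(x)$ is symmetric and

$$m\|p\|\le\|\nabla F(x)p\|\le M\|p\|,\qquad\forall p\in R^n.$$

(iii) $\nabla F$ is Lipschitz continuous on $D$ with constant $L$.

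(iv) $\|F(x)-F(x')\|\ge m\|x-x'\|$ for all $x,x'\in\Omega$.

**Remarks** (1) Conditions (i)–(iii) form Assumption A of [6]. Condition (iv) is the lower bound in [6, (3.6)], which is asserted there on all of $D$ and used from Lemma 2.1 onward. It does follow from (i)–(iii) when $D=R^n$, by Hadamard's theorem [9], and when $\nabla F$ is positive definite on $D$, by integration along segments. In general it does not, and the theorem is false without it (Section 5). We therefore list it explicitly.

(2) If some $F_k$ vanishes, then $p_k=0$ and the iteration stays at a solution. We assume from now on that $F_k\ne0$ for every $k$.

Assumption A is in force throughout Sections 3 and 4. The symbols $O(\cdot)$ and $o(\cdot)$ refer to norms as $k\to\infty$, with constants independent of $k$.

**Lemma 3.1** *The iterates lie in $\Omega$ and satisfy*

$$\sum_{k=0}^\infty\lambda_k\|F_k\|<\infty,\qquad\sum_{k=0}^\infty\|s_k\|<\infty. \tag{3.1}$$

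*They converge to an interior point $\bar x$ of $\Omega$.*

**Proof** Adding the inequalities (2.2) for the first $k$ accepted steps gives

$$\|F_k\|+\sum_{j<k}\big(\sigma_1\lambda_j\|F_j\|+\sigma_2\|\delta_j\|\big)\le\|F_0\|+\epsilon. \tag{3.2}$$

Hence $x_k\in\Omega$, and (3.1) follows because $m\|s_j\|\le\|\delta_j\|$ by (iv). So $\{x_k\}$ has a limit $\bar x$. By (3.2), $\|F(\bar x)\|\le\|F_0\|+\epsilon-\sigma_1\lambda_0\|F_0\|<\|F_0\|+\epsilon$, so $\bar x$ is interior to $\Omega$. □

For any sequence $h_k\to0$, the segment from $x_k$ to $x_k+h_k$ therefore lies in $D$ for large $k$. By (iii),

$$F(x_k+h_k)-F_k=P_kh_k+O(\|h_k\|^2). \tag{3.3}$$

**Lemma 3.2** *We have*

$$y_k=P_k^2s_k+O(\|s_k\|^2),\qquad q_k=P_kF_k+o(\|F_k\|). \tag{3.4}$$

**Proof** By (3.3), $\delta_k=P_ks_k+O(\|s_k\|^2)$. In particular $\delta_k=O(\|s_k\|)$, and (3.3) gives $y_k=P_k\delta_k+O(\|s_k\|^2)$. This proves the first formula. For $k\ge1$,

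$$\lambda_{k-1}\|F_k\|\le\lambda_{k-1}\|F_{k-1}\|+\|\delta_{k-1}\|\to0.$$

Hence (3.3) with $h_k=\lambda_{k-1}F_k$ gives $q_k=P_kF_k+O(\lambda_{k-1}\|F_k\|^2)$, which proves the second. □

Since $\|P_kF_k\|\ge m\|F_k\|>0$, the vectors $q_k$, $p_k$ and $s_k$ are nonzero for large $k$.

## 4 Global and Superlinear Convergence

For large $k$, define the scaled error and the scaled unit direction by

$$E_k=P_k^{-1}B_kP_k^{-1}-I,\qquad u_k=\frac{P_ks_k}{\|P_ks_k\|}=\frac{P_kp_k}{\|P_kp_k\|}.$$

The next lemma is the Dennis–Moré condition in these variables.

**Lemma 4.1** *We have $E_ku_k\to0$.*

**Proof** Put $\tau_k=\|s_k\|$, $a_k=1+\|E_k\|_F^2$ and $Q_k=I-u_ku_k^T$. Formula (2.3) is unchanged if $s_k$ and $y_k$ are both divided by $\|P_ks_k\|$. Call the resulting vectors $s$ and $y$. By (3.4) and (ii),

$$s=P_k^{-1}u_k,\qquad y=P_ku_k+O(\tau_k),\qquad y^Ts=1+O(\tau_k).$$

In particular, the update (2.3) is performed for all large $k$. By (ii) and (iii),

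$$P_{k+1}^{-1}-P_k^{-1}=P_{k+1}^{-1}(P_k-P_{k+1})P_k^{-1}=O(\tau_k).$$

Consequently

$$T_k:=P_k\Big(I-\frac{sy^T}{y^Ts}\Big)P_{k+1}^{-1}=Q_k+O(\tau_k),\qquad w_k:=\frac{P_{k+1}^{-1}y}{\sqrt{y^Ts}}=u_k+O(\tau_k).$$

Substituting $B_k=P_k(I+E_k)P_k$ in (2.3) and multiplying by $P_{k+1}^{-1}$ on both sides, we obtain the identity

$$I+E_{k+1}=T_k^T(I+E_k)T_k+w_kw_k^T.$$

Since $Q_k^2+u_ku_k^T=I$, it yields

$$E_{k+1}=Q_kE_kQ_k+O(\tau_k\sqrt{a_k}). \tag{4.1}$$

The matrix $Q_k$ is the orthogonal projection onto $u_k^\perp$, so Pythagoras' theorem gives

$$\|Q_kE_kQ_k\|_F^2\le\|E_kQ_k\|_F^2=\|E_k\|_F^2-\|E_ku_k\|^2.$$

Taking squared Frobenius norms in (4.1), we find $C$ and $K$ such that

$$a_{k+1}\le(1+C\tau_k)a_k-\|E_ku_k\|^2,\qquad k\ge K. \tag{4.2}$$

As $\sum\tau_k<\infty$, this bounds $a_k$ for $k\ge K$ by $\bar a=a_K\exp(C\sum_j\tau_j)$. Summing (4.2) then gives

$$\sum_{k\ge K}\|E_ku_k\|^2\le a_K+C\bar a\sum_{k\ge K}\tau_k<\infty. \qquad\square$$

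We can now prove Theorems 4.1 and 4.2 of [6] together.

**Theorem 4.1** *Under Assumption A, equation (1.1) has exactly one solution, and the iterates of Algorithm 1 converge to it Q-superlinearly. Moreover, $\lambda_k=1$ for all large $k$.*

**Proof** Multiplying (2.1) by $P_k^{-1}$ and using (3.4), we get

$$P_kp_k+E_kP_kp_k=-F_k+o(\|F_k\|).$$

By Lemma 4.1, the second term on the left is $o(\|P_kp_k\|)$. Hence $P_kp_k=O(\|F_k\|)$, and so

$$P_kp_k=-F_k+o(\|F_k\|),\qquad p_k=O(\|F_k\|). \tag{4.3}$$

Let $t_k=\min\{1,\lambda_k/\rho\}$. If $\lambda_k<1$, then $t_k$ is the last steplength rejected in Step 2. In every case $t_k\|F_k\|\to0$ by (3.1). We may therefore apply (3.3) with $h_k=t_kp_k=O(t_k\|F_k\|)$, and (4.3) gives

$$F(x_k+t_kp_k)=(1-t_k)F_k+o(t_k\|F_k\|). \tag{4.4}$$

Since $0<t_k\le1$, the left-hand side of (2.2) at $\lambda=t_k$ equals

$$-\big(1-\sigma_1-\sigma_2+o(1)\big)\,t_k\|F_k\|,$$

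which is negative for large $k$. So $t_k$ cannot have been rejected. It follows that $\lambda_k=t_k=1$ for all large $k$.

Now (3.1) gives $F_k\to0$, that is, $F(\bar x)=0$. Every solution of (1.1) lies in $\Omega$, so (iv) shows that there is no other. Finally, (4.4) now reads $F_{k+1}=o(\|F_k\|)$. Using (iv) and $\|F_k\|\le M\|x_k-\bar x\|$, we conclude that

$$m\|x_{k+1}-\bar x\|\le\|F_{k+1}\|=o(\|x_k-\bar x\|). \qquad\square$$

## 5 Conclusion

Under Assumption A, the convergence of Algorithm 1 comes down to the two series in (3.1). Summability of $\|s_k\|$ lets the DFP update act as an orthogonal projection with a summable perturbation. Summability of $\lambda_k\|F_k\|$ then rules out backtracking and forces the limit to be a solution.

We close by showing that (i)–(iii) alone imply neither uniqueness of the solution nor convergence of the iterates. This example plays no part in the proof above.

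**Example** Let $\phi(\xi,\zeta)=e^\xi\cos\zeta-\xi$ and $D=\{(\xi,\zeta)\mid|\xi|\le1\}$. The Hessian of $\phi$ is $e^\xi$ times a reflection, and $\|\nabla\phi\|\ge|e^\xi-1|>1/2$ outside $D$. Thus $F=\nabla\phi$ satisfies (i)–(iii) whenever $\|F_0\|+\epsilon\le1/2$. Yet it vanishes at every point $z_k=(0,2\pi k)$.

To make the iterates diverge, we modify $\phi$ by a standard cutoff construction, as is also done in [8]. Let $\chi$ be a smooth function with $\chi(v)=1$ for $\|v\|\le1/2$ and $\chi(v)=0$ for $\|v\|\ge1$. For $0<r\le1/2$, put $b_k=2^{-k}r^2$ and

$$g_k(v)=1+\tfrac12(v_1^2-v_2^2)+b_kv_2-\phi(v),$$

$$F(x)=\nabla\Big[\phi(x)+\sum_{k\ge0}\chi\Big(\frac{x-z_k}{r}\Big)g_k(x-z_k)\Big].$$

On $\|v\|\le r$, the derivatives of $g_k$ of order $j\le3$ are $O(r^{3-j})$ uniformly in $k$. The same is then true of $\chi(v/r)g_k(v)$. Hence the Jacobian changes by $O(r)$ and remains Lipschitz continuous on $D$, while $F$ is unchanged outside $D$. So (i)–(iii) hold for $x_0=z_0$, $\epsilon=1/4$ and $r$ small. Moreover,

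$$F(z_k+v)=(v_1,\;b_k-v_2)\qquad\text{for }\|v\|\le r/2,\ k\ge0.$$

Take $\sigma_1=\sigma_2=1/3$, $\lambda_{-1}=1$ and $B_0=\mathrm{diag}(1,b_0/(2\pi))$. Suppose that $x_k=z_k$, $\lambda_{k-1}=1$ and $B_k=\mathrm{diag}(1,b_k/(2\pi))$. Then $q_k=(0,-b_k)$ and $p_k=(0,2\pi)$. The left-hand side of (2.2) vanishes at $\lambda=1$, so $\lambda_k=1$ and $x_{k+1}=z_{k+1}$. Further, $y_k=(0,b_k/2)$, and (2.3) gives $B_{k+1}=\mathrm{diag}(1,b_{k+1}/(2\pi))$. By induction $x_k=z_k$ for every $k$, and the iterates are unbounded.
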